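\documentclass{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Fr}{C^{\mathrm{Fr}}}

\title{\textbf{A short proof of the sharp inequality between Chatterjee's rank
correlation and Spearman's footrule}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rockel proved that Spearman's footrule $\psi$ is at most the square root of
Chatterjee's rank correlation $\xi$, with equality exactly for the Fr\'echet
copulas. His proof uses optimality conditions in Banach spaces. We obtain the
theorem, uniqueness included, by expanding one square: $\xi$ is the squared
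length of a vector, and $\psi$ is a coordinate of that vector. We also give
elementary proofs of his two results on attainable regions. For stochastically
increasing copulas, the region $\xi\le\psi\le\sqrt{\xi}$ follows from a comparison
of signs and one explicit family. For arbitrary copulas, the region is convex
and closed, and his lower estimate follows by minimizing a parabola on a
half-line.
\end{abstract}

\noindent\textbf{Keywords } Cauchy--Schwarz inequality; Fr\'echet copula;
ordinal sum; orthogonal projection; stochastically increasing

\section{Introduction}\label{sec:intro}

We write $\CC$ for the set of bivariate copulas. It contains $\Pi(u,v)=uv$,
$M(u,v)=\min\{u,v\}$ and $W(u,v)=\max\{u+v-1,0\}$, and every $C\in\CC$ satisfies
$W\le C\le M$. Each section $C(\cdot,v)$ is non-decreasing and $1$-Lipschitz, so
it is the integral of its derivative $h_C(\cdot,v):=\partial_1C(\cdot,v)$, which
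has values in $[0,1]$; see \cite{Nelsen} for these basic facts. In particular,
\begin{equation}\label{eq:h}
 \int_0^1 h_C(t,v)\de t=v,\qquad \int_0^v h_C(t,v)\de t=C(v,v).
\end{equation}
\emph{Chatterjee's rank correlation} \cite{Chatterjee,DSS} and \emph{Spearman's
footrule} are
\[
 \xi(C):=6\int_0^1\!\!\int_0^1 h_C(t,v)^2\de t\de v-2,
 \qquad
 \psi(C):=6\int_0^1C(v,v)\de v-2 .
\]
For $(U,V)\sim C$, the first measures how close $V$ is to being a function of
$U$, and the second how close $V$ is to $U$ itself.

The values that $\xi$ can take jointly with another coefficient have been
determined for Spearman's rho \cite{AR}, Blest's coefficient \cite{Blest} and
Blomqvist's beta \cite{Beta}. For the footrule, the main theorem of Rockel
\cite[Thm.~2.1]{Rockel} says that the largest value of $\psi$ given $\xi=x$ is
$\sqrt x$, and that a Fr\'echet copula is the only maximizer. His proof, the only
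one we know of, sets up a convex program in $L^2$ and finds Karush--Kuhn--Tucker
multipliers for it. It then applies a second-order sufficient condition from
\cite{BS} and passes from local to global optimality.

We replace all of these steps by the following lemma. Put
\[
 g_C(t,v):=h_C(t,v)-v,\qquad
 \langle f,g\rangle:=6\int_0^1\!\!\int_0^1 fg\de t\de v,\qquad
 \|f\|^2:=\langle f,f\rangle .
\]
The map $C\mapsto g_C$ is affine, with $g_\Pi=0$ and $g_M(t,v)=\1_{\{t<v\}}-v$.

\begin{lemma}[$\xi$ as a squared length, $\psi$ as a coordinate]\label{lem:key}
For every $C\in\CC$,
\[
 \xi(C)=\|g_C\|^2,\qquad \psi(C)=\langle g_C,g_M\rangle,\qquad \|g_M\|=1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:h}, $g_C(\cdot,v)$ has mean zero, and
\begin{equation}\label{eq:level}
 \int_0^1 g_C^2\de t=\int_0^1h_C^2\de t-v^2,\qquad
 \int_0^1 g_C\,g_M\de t=\int_0^v g_C\de t=C(v,v)-v^2 .
\end{equation}
Integrate over $v$ and multiply by $6$. The case $C=M$ gives
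$\|g_M\|^2=\psi(M)=1$.
\end{proof}

The formula for $\xi$ is known. It appears in \cite{KFT} and belongs to the
Sobolev geometry of copulas of Siburg and Stoimenov \cite{SSto}, see
\cite[Sec.~2.2]{Siburg}. That $\psi$ is linear in $h_C$ is the starting point of
\cite{Rockel}. The earlier argument closest to ours is Siburg's Cauchy--Schwarz
proof of $\rho\le\sqrt{2\xi}$ for Spearman's rho \cite[Thm.~4.5(g)]{Siburg}, a
bound that is strict whenever $\rho>0$. What we add is the observation that the
vector representing $\psi$ comes from a copula, namely $M$. For this reason the
Cauchy--Schwarz bound for $\psi$ is attained at every value of $\xi$, and its
equality case is the uniqueness statement.

Section~\ref{sec:upper} begins with the proof of the main theorem, which needs
only Lemma~\ref{lem:key}. It continues with the exact region for stochastically
increasing copulas \cite[Thm.~2.4]{Rockel}. Section~\ref{sec:lower} treats the
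region for all copulas \cite[Thm.~3.3]{Rockel}. These statements are all due to
Rockel, and our contribution lies in the proofs. They use textbook facts only;
research papers are cited for credit and comparison.

\section{The upper boundary and the SI region}\label{sec:upper}

For $\alpha\in[0,1]$, let $\Fr_\alpha:=(1-\alpha)\Pi+\alpha M$ be the
\emph{Fr\'echet copula} with parameter $\alpha$.

\begin{theorem}[Sharp upper bound for $\psi$]\label{thm:main}
For every $x\in[0,1]$,
\[
 \max\{\psi(C)\mid C\in\CC,\ \xi(C)=x\}=\sqrt x ,
\]
and $\Fr_{\sqrt x}$ is the only maximizer.
\end{theorem}

\begin{proof}
Put $\alpha=\sqrt x$. Since $g_{\Fr_\alpha}=\alpha g_M$, Lemma~\ref{lem:key}
gives $\xi(\Fr_\alpha)=x$ and $\psi(\Fr_\alpha)=\alpha$. For any $C\in\CC$, it
also gives
\begin{equation}\label{eq:square}
 \|g_C-\psi(C)\,g_M\|^2=\xi(C)-\psi(C)^2 .
\end{equation}
Hence $\xi(C)=x$ implies $\psi(C)\le\alpha$, and equality forces
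$g_C=\alpha g_M$ almost everywhere. In that case, integration in $t$ shows that
$C(\cdot,v)=\Fr_\alpha(\cdot,v)$ for almost every $v$, so $C=\Fr_\alpha$ by
continuity.
\end{proof}

\begin{remark}
Identity \eqref{eq:square} also describes near-maximizers. If $\psi(C)\ge0$, then
$\xi(C)-\psi(C)^2$ equals
$\min_{\alpha\in[0,1]}\|h_C-h_{\Fr_\alpha}\|^2$, the squared distance from $C$ to
the Fr\'echet family.
\end{remark}

We turn to \emph{stochastically increasing} (SI) copulas, that is, those whose
sections $C(\cdot,v)$ are all concave. From now on we use the Borel version
\[
 h_C(t,v)=\limsup_{n\to\infty}\,n\bigl(C(t+\tfrac1n,v)-C(t,v)\bigr),
 \qquad 0<t<1 .
\]
It is non-decreasing in $v$ because $C$ is $2$-increasing, and it is
non-increasing in $t$ if $C$ is SI.

In \cite{Rockel}, the inequality $\xi\le\psi$ for SI copulas is taken from a
theorem on Markov products \cite{SStr}, and the equality case is found by
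Lebesgue--Stieltjes integration by parts. Both can be read off from a single
integrand once a suitable constant is subtracted. This device is familiar from
proofs of the Neyman--Pearson lemma and of Steffensen's inequality
\cite{Steffensen}. The bound $\int_0^1h_C^2\de t\le\int_0^vh_C\de t$ that it yields
is a special case of the latter.

\begin{proposition}[The inequality $\xi\le\psi$ and its equality case]\label{prop:si}
Let $C$ be SI. Then $\xi(C)\le\psi(C)$. Equality holds if and only if
\begin{equation}\label{eq:steps}
 h_C(t,v)=\1_{\{t<A(v)\}}+c(v)\1_{\{A(v)<t<B(v)\}}\quad\text{a.e.}
\end{equation}
for functions $A,B,c\colon(0,1)\to[0,1]$ with $A\le B$ non-decreasing and $c$
measurable.
\end{proposition}

\begin{proof}
Write $h=h_C$. By \eqref{eq:h}, $\1_{\{t<v\}}-h(t,v)$ has mean zero in $t$, and so
\begin{equation}\label{eq:sign}
 \psi(C)-\xi(C)
 =6\int_0^1\!\!\int_0^1\bigl(\1_{\{t<v\}}-h(t,v)\bigr)\bigl(h(t,v)-c(v)\bigr)
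 \de t\de v
\end{equation}
for every bounded measurable $c$. Choose $c(v)=h(v,v)$. Both factors are then
non-negative for $t<v$ and non-positive for $t>v$. This proves
$\xi(C)\le\psi(C)$.

If equality holds, the integrand vanishes a.e., so $h(t,v)=c(v)$ a.e.\ on
$\{0<h<1\}$. Since $h$ is non-increasing in $t$, this is \eqref{eq:steps}, where
$A(v)$ and $B(v)$ are the lengths of the intervals $\{h(\cdot,v)=1\}$ and
$\{h(\cdot,v)>0\}$. These lengths are non-decreasing in $v$ because $h$ is.
Conversely, \eqref{eq:steps} and \eqref{eq:h} imply $A(v)\le v\le B(v)$ for a.e.\
$v$. With the function $c$ from \eqref{eq:steps}, the integrand in
\eqref{eq:sign} then vanishes a.e.
\end{proof}

To fill the region between the two bounds we use ordinal sums
\cite[Sec.~3.2.2]{Nelsen}. Take copulas $C_k$ and disjoint intervals
$I_k=(a_k,a_k+\ell_k)\subseteq(0,1)$. Their \emph{ordinal sum} is the copula $S$
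that equals $a_k+\ell_kC_k\bigl(\frac{u-a_k}{\ell_k},\frac{v-a_k}{\ell_k}\bigr)$ on
each square $I_k^2$ and $M$ elsewhere. Up to null sets, $h_S$ is the rescaled
$h_{C_k}$ on $I_k^2$ and $\1_{\{t<v\}}$ elsewhere. In particular, $S$ is SI if all
$C_k$ are. By \eqref{eq:h}, every copula satisfies
\begin{equation}\label{eq:defect}
 1-\xi(C)=6\int_0^1\!\!\int_0^1h_C(1-h_C)\de t\de v,\qquad
 1-\psi(C)=6\int_0^1\bigl(v-C(v,v)\bigr)\de v .
\end{equation}
For $C=S$ only the blocks contribute to these integrals, and rescaling gives
\begin{equation}\label{eq:ordinal}
 1-\xi(S)=\sum_k\ell_k^2\bigl(1-\xi(C_k)\bigr),\qquad
 1-\psi(S)=\sum_k\ell_k^2\bigl(1-\psi(C_k)\bigr).
\end{equation}
Such formulas are known, see \cite[Lem.~5.1]{TST} for $\psi$, and
\cite[Prop.~4.3]{Kendall} for $\xi$ when all $C_k=\Pi$.

\begin{theorem}[Exact region for SI copulas]\label{thm:si}
We have
\[
 \{(\xi(C),\psi(C))\mid C\in\CC\text{ is SI}\}
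 =\{(x,y)\in[0,1]^2\mid x\le y\le\sqrt x\}.
\]
The ordinal sums of $\Pi$ trace the boundary $y=x$. The Fr\'echet copulas, and no
others, lie on the boundary $y=\sqrt x$.
\end{theorem}

\begin{proof}
Fr\'echet copulas are SI, so Theorem~\ref{thm:main} and
Proposition~\ref{prop:si} give the inclusion ``$\subseteq$'' and the last
assertion. Now let $y^2\le x\le y$. If $y=1$, the copula $M$ attains $(x,y)$.
Otherwise put
\[
 \alpha:=\frac{y-x}{1-y}\in[0,y],\qquad
 \ell:=\sqrt{\frac{1-y}{1-\alpha}}\in(0,1],
\]
and let $S$ be the ordinal sum with the single block $\Fr_\alpha$ on $(0,\ell)$.
Then $S$ is SI, and by \eqref{eq:ordinal},
\[
 1-\psi(S)=\ell^2(1-\alpha)=1-y,\qquad
 1-\xi(S)=\ell^2(1-\alpha^2)=(1-y)(1+\alpha)=1-x .
\]
For $x=y$ the block is $\Pi$, and by \eqref{eq:ordinal} every ordinal sum of $\Pi$
satisfies $\xi=\psi$.
\end{proof}

\section{The lower boundary}\label{sec:lower}

Let $\RR:=\{(\xi(C),\psi(C))\mid C\in\CC\}$. By Lemma~\ref{lem:key},
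\eqref{eq:defect} and $W\le C\le M$, this set lies in
$[0,1]\times[-\frac12,1]$. Like \cite{Rockel}, we estimate its lower boundary but
do not determine it.

\subsection{A lower bound by the Cauchy--Schwarz inequality}

We now apply the idea of Theorem~\ref{thm:main} to each $v$ separately. This is
equivalent to the Jensen step in \cite[Thm.~3.2]{Rockel}, but it leaves a problem
in one real variable, for which no multipliers are needed. For $\mu\in[0,2]$ and
$v\in(0,1)$, put $w(v):=6v(1-v)$ and
\[
 m_\mu(v):=\min\Bigl\{\frac v{1-v},\frac{1-v}v,\frac\mu2\Bigr\},\qquad
 X(\mu):=\int_0^1m_\mu^2\,w\de v,\qquad
 Y(\mu):=-\int_0^1m_\mu\,w\de v .
\]

\begin{proposition}[Linear lower bounds]\label{prop:lower}
For all $C\in\CC$ and $\mu\in[0,2]$,
\[
 \xi(C)+\mu\psi(C)\ge X(\mu)+\mu Y(\mu).
\]
\end{proposition}

\begin{proof}
Define $r(v)$ by $C(v,v)-v^2=r(v)\,v(1-v)$, so that $\psi(C)=\int_0^1rw\de v$.
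Since $\int_0^1g_M^2\de t=v(1-v)$, the second formula in \eqref{eq:level} and the
Cauchy--Schwarz inequality give $\int_0^1g_C^2\de t\ge r(v)^2v(1-v)$. Therefore
\[
 \xi(C)+\mu\psi(C)\ge\int_0^1(r^2+\mu r)\,w\de v .
\]
The bound $C(v,v)\ge W(v,v)$ reads $r(v)\ge-\min\{\frac v{1-v},\frac{1-v}v\}$. On
this half-line, the parabola $r^2+\mu r$ is smallest at $r=-m_\mu(v)$.
\end{proof}

To evaluate $X$ and $Y$, let $q=2/(2+\mu)$. The function $m_\mu$ is symmetric
about $\frac12$. It equals $(1-v)/v$ on $[q,1)$ and $(1-q)/q$ on $[1-q,q]$, and
$\int_{1-q}^qw\de v=6q^2-4q^3-1$. Hence
\begin{align*}
 Y(\mu)&=-4(1-q)^3-\frac{1-q}{q}\,(6q^2-4q^3-1)=-2q^2+6q-5+\frac1q,\\
 X(\mu)&=12\int_q^1\frac{(1-v)^3}{v}\de v+\frac{(1-q)^2}{q^2}\,(6q^2-4q^3-1)\\
       &=-4q^2+20q-17+\frac2q-\frac1{q^2}-12\ln q .
\end{align*}
These are the values in \cite[Prop.~3.1]{Rockel}. The function $Y$ is continuous,
with $Y(0)=0$ and $Y(2)=-\frac12$. It is strictly decreasing, because
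$\mu<\mu'\le2$ implies $m_\mu\le m_{\mu'}$, with strict inequality near
$v=\frac12$. So for each $y\in[-\frac12,0]$ there is exactly one
$\mu(y)\in[0,2]$ with $Y(\mu(y))=y$. Clearing denominators identifies it as the
only root in $[0,2]$ of $\mu^3-(4+2y)\mu^2-(4+8y)\mu-8y$.

\subsection{The shape of the full region}

In \cite{Rockel}, convexity and closedness of $\RR$ are obtained from monotone
rearrangements \cite{AR} and a continuity theorem for $\xi$ \cite{AF}. We keep
the interpolation at fixed $\psi$ used there. After that, it is enough that a
squared norm is convex and weakly lower semicontinuous.

\begin{theorem}[Region for all copulas]\label{thm:full}
The set $\RR$ is convex and closed. Every $(x,y)\in\RR$ satisfies $y\le\sqrt x$,
and if $y\le0$, also $x\ge X(\mu(y))$.
\end{theorem}

\begin{proof}
The two inequalities are Theorem~\ref{thm:main} and
Proposition~\ref{prop:lower} with $\mu=\mu(y)$. Next, we show that
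\begin{equation}\label{eq:right}
 (x,\psi(C))\in\RR\qquad\text{whenever } C\in\CC\text{ and }\xi(C)\le x\le1 .
\end{equation}
Let $S$ be the ordinal sum with the single block $W$ on $(0,\ell)$, where
$\ell^2=\frac23(1-\psi(C))$; for $\ell=0$ this means $S=M$. Since $\xi(W)=1$ and
$\psi(W)=-\frac12$, formula \eqref{eq:ordinal} gives $\xi(S)=1$ and
$\psi(S)=\psi(C)$. On the segment from $C$ to $S$, the footrule is constant and
$\xi$ is a polynomial in the mixing weight. The intermediate value theorem yields
\eqref{eq:right}.

By Lemma~\ref{lem:key}, $\xi$ is convex and $\psi$ is affine on $\CC$. Applying
\eqref{eq:right} to mixtures of two copulas thus shows that $\RR$ is convex.

Finally, let $(\xi(C_n),\psi(C_n))\to(x,y)$. By the Arzel\`a--Ascoli theorem we
may assume that $C_n$ converges uniformly to a copula $C$, and then $\psi(C)=y$.
Uniform convergence gives $\langle g_{C_n},f\rangle\to\langle g_C,f\rangle$ when
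$f$ is the indicator of a rectangle. As $\|g_{C_n}\|\le1$, this extends to all
$f\in L^2$. Taking $f=g_C$, we get $\|g_C\|^2\le\sqrt x\,\|g_C\|$. Hence
$\xi(C)\le x\le1$, and $(x,y)\in\RR$ by \eqref{eq:right}.
\end{proof}

\end{document}
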